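# Beyond a Single Length: When Do Counts Certify Coverage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention row can have few large weights and still need most of its tokens to hold most of its mass. That separation concerns one context length. We ask how small the count of large weights can stay *across* lengths when the coverage budget is large, and we find the exact limits. For every realized row, the mean count over contiguous windows bounds the kept fraction, and the mean count over random sub-contexts bounds the growth exponent of the budget. Both trade-offs are attained. For random logits we obtain three sharp critical counts, below which the budget must be sublinear. At relative threshold $0.1$, the critical count lies between $1.81$ and $1.90$ under arbitrary ergodic dependence and equals $9/\log10\approx3.91$ under strong mixing. It equals $10$ for independent logits whose mean count converges. None of these results assumes a tail shape.

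## 1 Introduction

A key–value cache is sized by the number of tokens a head needs, but it is easier to see how many tokens stand out. Yang and Li (2026) show that these numbers can be far apart. Call a token *bright* if its weight exceeds $\epsilon$ times the largest weight. With independent Gaussian logits of fixed scale, only $n^{o(1)}$ tokens are bright, yet a constant fraction is needed to hold $90\%$ of the mass. They therefore read coverage from the whole profile of score gaps.

Their experiments also record the bright count at several context lengths. This suggests a question that the separation leaves open: *how few bright tokens can a head show across all lengths and still need a linear budget?*

One length imposes no constraint. A single raised token over a flat bulk gives count one and a linear budget. Most shorter windows, however, miss that token and expose the bulk. Hiding the bulk there requires more raised tokens. These must in turn be hidden by higher ones, with each generation $1/\epsilon$ times heavier than the last. If all counts are small, the raised tokens are so numerous that they take the mass. Thus

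$$
\begin{aligned}
\text{small count at one length}&\not\Rightarrow\text{small coverage budget},\\
\text{subcritical count across lengths}&\Rightarrow\text{small coverage budget}.
\end{aligned}
$$

The critical count depends on how the high tokens may be arranged. Regular placement hides the bulk more cheaply than random placement, and the best placement solves an entropy problem on the unit interval.

**Contributions.**

1. **Contiguous windows.** For arbitrary rows, we determine the asymptotically exact trade-off between the mean window count and the kept fraction (Theorem 3.3).
2. **Random sub-contexts.** A finite inequality turns counts into an all-rank gap envelope. It gives the exact trade-off between count and budget exponent (Theorem 3.4).
3. **Three critical counts.** We find the sharp thresholds for ergodic, mixing and independent logits. Under geometric mixing, a subcritical count forces a polylogarithmic budget (Theorem 3.6).
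4. **A floor for sub-Gaussian scores.** No ergodic dependence can keep the mean count below the Gaussian growth exponent of Yang and Li (Proposition 3.8).

## 2 Related Work

**Counts and coverage.** Deng et al. (2024) bound threshold counts for independent inputs. Yang and Li (2026) separate count from coverage and show that a log-rank gap envelope of slope above one gives a bounded budget. We derive such an envelope from counts at a single threshold.

**Attention across lengths.** Veličković et al. (2025) prove that bounded logits disperse. Bruno et al. (2026) obtain scaling limits of the ordered weights for random keys on a sphere. Mudarisov et al. (2026) and arXiv:2612.13325 measure how budgets and entropies change with length. We know of no earlier bound on coverage in terms of the count curve.

**Observations near the maximum.** In extreme value theory, the bright count is the number of near-maxima. Pakes and Steutel (1997) derive its limit law from tail assumptions, and Hashorva (2003) treats dependent samples. For geometric samples, the mean number of tied maxima oscillates around the constant that we call $\kappa_{\rm sub}$ (Kirschenhofer and Prodinger, 1996). Baryshnikov et al. (1995) characterize when the probability of a tie converges. Our statement for independent logits is a Tauberian converse in this tradition. The main new results are the trade-offs for arbitrary rows, the extremality of $\kappa_{\rm sub}$ among mixing sequences, and the smaller ergodic constant.

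**Borrowed tools.** The random-order argument is Rényi's (1962), applied to the near-records studied by Gouet et al. (2007). The blocking argument follows Leadbetter (1974). The exponential hitting law that it yields is known (Abadi and Saussol, 2011). Our extremal rows are Toeplitz sequences in the sense of Jacobs and Keane (1969).

## 3 From Threshold Counts to Mass Coverage: Three Critical Counts

**One-row setup.** Fix $\epsilon,\eta\in(0,1)$ and put $t=\log(1/\epsilon)$. Logarithms are natural. A row has logits $\ell_1,\dots,\ell_n$ and weights $A_j=e^{\ell_j}/\sum_ie^{\ell_i}$. With parentheses denoting decreasing order, its gap profile and coverage budget are

$$
G(j)=\ell_{(1)}-\ell_{(j)},\qquad K_\eta=\min\Big\{k:\sum_{j\le k}A_{(j)}\ge1-\eta\Big\}.
$$

A token $j$ is *bright in* a set $S\ni j$ if $\ell_j>\max_{i\in S}\ell_i-t$. Let $k(S)$ be the number of such tokens. Then $k([n])$ is the relative count of Yang and Li.

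Two constants govern the results. A partition $\Pi$ of $[0,1]$ has finitely many cuts $x_i$ and piece lengths $g_i$. Write

$$
h(x)=-x\log x-(1-x)\log(1-x),\qquad \Phi(\Pi)=\sum_ih(x_i),\qquad H(\Pi)=-\sum_ig_i\log g_i .
$$

**Definition 3.1 (Critical counts).** Let $\Lambda(s)=(e^s-1)/s$ and

$$
\Psi(s)=\inf\{\mathbb E\Phi(\Pi):\mathbb EH(\Pi)\ge s\},
$$

where $\Pi$ is a random partition taking finitely many values. Set

$$
\kappa_{\rm win}=\frac{\Psi(t)}t,\qquad \kappa_{\rm sub}=\Lambda(t)=\frac{1/\epsilon-1}{\log(1/\epsilon)} .
$$

**Proposition 3.2 (Size of the window constant).** Let $c_\star=\exp\int_0^1\log h\approx0.437$. Then

$$
\kappa_{\rm win}\ge\frac{c_\star/\epsilon-1/2}{t},\qquad \frac{\kappa_{\rm win}}{\kappa_{\rm sub}}\to c_\star\quad\text{as }\epsilon\to0 .
$$

At $\epsilon=0.1$ we have $1.81<\kappa_{\rm win}<1.90$. For $\epsilon\ge1/2$ we have $\kappa_{\rm win}=1$.

### 3.1 Window counts bound the kept fraction

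A *window* is a nonempty set of consecutive positions. Draw a window $W$ with probability proportional to $1/|W|$, so that its log-length is nearly uniform. Let $\bar k_{\rm win}$ be the mean of $k(W)$.

**Theorem 3.3 (Exact trade-off for windows).** Uniformly over all rows of length $n$,

$$
\bar k_{\rm win}\ \ge\ 1+(\kappa_{\rm win}-1)\,\frac{K_\eta}{(1-\eta)n}-o(1).
$$

For every $\theta\in[0,1]$ there are rows with $K_\eta/n\to(1-\eta)\theta$ and $\bar k_{\rm win}\to1+(\kappa_{\rm win}-1)\theta$.

No distribution is assumed, so sinks and positional effects are allowed. The proof lowers a threshold from the top logit in steps of $t$. At each step, the newly exposed tokens cut the intervals between higher tokens. The cuts add $\Phi$ to the accumulated count and shorten a typical interval by $H$ on the log scale. A linear budget requires reaching short intervals within about $(\log n)/t$ steps, which forces $H\ge t$ on average.

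### 3.2 Counts in random sub-contexts bound the budget exponent

Let $k_m$ be the mean of $k(S)$ over all $m$-element subsets of the row, and put

$$
\bar k_{\rm sub}=\frac{\sum_{m\le n}k_m/m}{\sum_{m\le n}1/m}.
$$

**Theorem 3.4 (Counts give a gap envelope).**

(i) For every row and every rank $2\le q\le n$,

$$
\sum_{n/q<m\le n}\frac{k_m}m\ \ge\ \Lambda\!\left(\frac{t\log q}{G(q)+t}\right)\log q-1 .
$$

(ii) Suppose $k_m\le\kappa<\kappa_{\rm sub}$ for all $m$. Choose $\gamma>1$ with $\Lambda(t/\gamma)>\kappa$. Then $G(j)\ge\gamma\log j-b$ at every rank, where

$$
b=t+\frac{\gamma(\kappa+1)}{\Lambda(t/\gamma)-\kappa}.
$$

In particular, $K_\eta$ is bounded independently of $n$.

(iii) Uniformly over all rows of length $n$,

$$
\bar k_{\rm sub}\ \ge\ 1+(\kappa_{\rm sub}-1)\frac{\log K_\eta}{\log n}-o(1).
$$

For every $\theta\in[0,1]$ there are rows with $K_\eta=n^{\theta+o(1)}$ and $\bar k_{\rm sub}\to1+(\kappa_{\rm sub}-1)\theta$.

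The two trade-offs have the same form. Windows control the fraction $K_\eta/n$, while random subsets control the exponent of $K_\eta$. Part (i) also locates the information: sub-contexts longer than $n/q$ constrain the top $q$ ranks, and shorter ones probe the tail.

### 3.3 Dependence sets the critical count

We now let the context itself grow. Let $\ell_1,\ell_2,\dots$ be stationary and ergodic, and let $\kappa_m=\mathbb E\,k([m])$ be the mean count at length $m$. Its upper logarithmic average is

$$
\kappa^+=\limsup_{a\to\infty,\ b/a\to\infty}\ \frac1{\log(b/a)}\sum_{a<m\le b}\frac{\kappa_m}m\ \le\ \limsup_m\kappa_m .
$$

Call the sequence *dense* if $\mathbb Ee^{\ell_1}<\infty$.

**Fact 3.5 (Linear or sublinear).** For a dense sequence, $\liminf K_\eta/n>0$ almost surely, and this limit inferior tends to one as $\eta\to0$. Otherwise $K_\eta/n\to0$ almost surely.

Let $\alpha(g)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over all $j$, all events $E$ determined by $\ell_1,\dots,\ell_j$, and all events $F$ determined by $\ell_{j+g},\ell_{j+g+1},\dots$. The sequence is *strongly mixing* if $\alpha(g)\to0$. In that case let $\Delta_n$ be the least $g\ge1$ with $\alpha(g)\le1/(4n^2)$.

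**Theorem 3.6 (Three critical counts).**

(i) *Ergodic logits.* If $\kappa^+<\kappa_{\rm win}$, then $K_\eta=o(n)$ almost surely. For every $\delta>0$, some dense ergodic sequence has $\kappa^+\le\kappa_{\rm win}+\delta$.

(ii) *Strongly mixing logits.* If $\kappa^+<\kappa_{\rm sub}$, then $K_\eta=o(n)$ almost surely, and $K_\eta=O_{\mathbb P}(\Delta_n^C)$ for some finite $C$. Some dense independent sequence has $\kappa^+=\kappa_{\rm sub}$.

(iii) *Independent logits with a stable count.* Suppose $\kappa_m\to\kappa<\infty$. If $\kappa<1/\epsilon$, then $K_\eta=O_{\mathbb P}(1)$. If $\kappa>1/\epsilon$, then $K_\eta=\Theta(n)$ almost surely.

In part (ii), the budget is polylogarithmic under geometric mixing and bounded in probability under finite-range dependence. The threshold does not depend on the mixing rate. Without mixing it drops, by a factor of more than two at $\epsilon=0.1$.

**Remark 3.7 (Pooling documents).** Part (iii) needs a single token law. Fix $\beta>1/\epsilon$ and give each document a uniform phase $u\in[0,1]$. Let its logits be independent on $\{0,t,2t,\dots\}$, with $\mathbb P(\ell\ge rt)=\beta^{-r-u}$ for $r\ge1$. Every document is dense, but the pooled mean count is

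$$
(\beta-1)\int_2^\infty m\beta^{-x}(1-\beta^{-x})^{m-1}\,dx+o(1)\ \longrightarrow\ \Lambda(\log\beta).
$$

This limit can be arbitrarily close to $\kappa_{\rm sub}$.

For lighter tails the count cannot stay bounded. Under an additive law for the top order statistics, Yang and Li prove that $\log k([n])/\sqrt{2\log n}\to t/\sigma$ in probability. The same exponent is a floor for the mean count when only the marginal tail is controlled.

**Proposition 3.8 (Sub-Gaussian floor).** If the logits are stationary and ergodic, and $\mathbb P(\ell_1\ge x)\le e^{-x^2/(2\sigma^2)}$ for all large $x$, then

$$
\limsup_{m\to\infty}\frac{\log\kappa_m}{\sqrt{2\log m}}\ge\frac t\sigma .
$$

**Connection to measured counts.** At $\epsilon=0.1$, Yang and Li report typical counts of $1$–$7$ for sink and concentrated heads, and $12$–$19$ for their dense-heavy models at the longest contexts. These ranges lie on opposite sides of $10$. They do not test part (iii), because an initial sink violates stationarity and the measurements pool documents. Theorems 3.3 and 3.4 apply to such rows directly.

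## 4 Discussion

### 4.1 What the critical counts change

The separation between count and coverage has a quantitative limit. A row with a large budget can look sparse at its full length, but its sub-contexts must show a definite average number of bright tokens. The *level* of a count curve therefore carries information, in addition to its growth rate.

The results concern mean counts, and they need short sub-contexts as well as long ones. A sub-context reuses the logits of the full row, whereas shortening the input of a deep network may change them. The $o(1)$ terms may be substantial at practical lengths, although Theorem 3.4(i)–(ii) holds for every $n$. We ran no experiments and make no claim about output error or task loss.

### 4.2 Open problems

First, we have no closed form for $\Psi$. Second, sharpness in Theorem 3.6(i)–(ii) refers to logarithmic averages. The smallest value of $\limsup\kappa_m$ among dense mixing sequences is undetermined, and at $\epsilon=0.1$ our example peaks near $4.35$. Third, it is open whether a convergent count below $1/\epsilon$ forces a sublinear budget under geometric mixing.

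## 5 Conclusion

Counts at one threshold constrain coverage once they are taken across lengths. Windows bound the kept fraction and random sub-contexts bound its exponent, with exact trade-offs in both cases. For random logits, the dependence structure determines the count below which a linear budget is impossible.

# Appendix

## A Appendix Roadmap

Appendix B treats windows and builds the extremal rows. Appendix C treats random sub-contexts. Appendix D proves the results for stationary logits. The constants $c,C>0$ may change from line to line and never depend on $n$.

## B Proofs for Contiguous Windows

### B.1 The window constant

*Proof of Proposition 3.2.* Mixing random partitions shows that $\Psi$ is convex. It is finite and vanishes at zero, so it is continuous on $(0,\infty)$. The piece containing a uniform point is determined by the point's side of each cut. Subadditivity of entropy therefore gives $H\le\Phi$. Hence

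$$
\Xi(s):=\Psi(s)-s
$$

is convex, nonnegative and nondecreasing, and every partition satisfies $\Phi-H\ge\Xi(H)$. The midpoint cut has $H=\Phi=\log2$, so $\kappa_{\rm win}=1$ for $\epsilon\ge1/2$.

For $x$ in a piece $[a,b]$, put $g(x)=b-a$. Then $H=-\int_0^1\log g$, and $\Phi$ is the sum of $(h(a)+h(b))/2$ over the pieces. Since $-h''=1/x+1/(1-x)$, the trapezoid rule with remainder gives

$$
\Phi=\int_0^1\Big(\frac hg-\xi\Big),\qquad 0\le\xi(x)=\frac{(x-a)(b-x)}{2g\,x(1-x)}\le\min\Big\{\frac12,\frac{g}{8x(1-x)}\Big\}. \tag{1}
$$

Set $\mu=c_\star e^t$ and $y=\mu g/h$. Then (1) becomes

$$
\Phi=\mu+\mu(H-t)+\int_0^1\big[\mu(1/y+\log y-1)-\xi\big].
$$

The bracket is at least $-1/2$, so $\Psi(t)\ge\mu-1/2$.

If $\mu\ge3$, the bracket is nonnegative where $y\ge2$. Elsewhere it is at least $-h/(4\mu x(1-x))$. Because $\int_0^1h/(x(1-x))=\pi^2/3$, we obtain $\Psi(t)\ge\mu-\pi^2/(12\mu)$. At $\epsilon=0.1$ this gives $\kappa_{\rm win}>1.81$.

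For the numerical upper bound, cut at $0.01,0.03,0.08,0.16,0.28,0.42$ and at their mirror images. This partition has $H>2.304>\log10$ and $\Phi<4.366$, so $\kappa_{\rm win}<1.90$.

Finally, cut at the $q$-quantiles of the density $\rho\propto1/(h+\delta)$. As $q\to\infty$,

$$
\Phi\sim q\int h\rho,\qquad H=\log q+\int\log\rho+o(1).
$$

Taking the least $q$ with $H\ge t$ gives $\limsup_{\epsilon\to0}\epsilon\Psi(t)\le\exp\int\log(h+\delta)$. Let $\delta\to0$. ∎

### B.2 The lower bound

*Proof of the inequality in Theorem 3.3.* Give a window of length $m$ the weight

$$
\omega_m=(m+1)\log(m+1)-2m\log m+(m-1)\log(m-1)=\frac1m+O(m^{-3}).
$$

The windows strictly inside an integer interval of length $L$ have total weight $\sum_{m<L}(L-m)\omega_m=L\log L$. Consider a token at distances $a$ and $b$ from the two ends. Those windows that contain it have total weight

$$
(a+b)\log(a+b)-a\log a-b\log b=(a+b)\,h\Big(\frac a{a+b}\Big). \tag{2}
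$$

Put $N=n+1$ and $T=N^{-1}\sum_W\omega_{|W|}k(W)$. Since $1\le k(W)\le|W|$, we have $T=(1+o(1))\bar k_{\rm win}\log n$. We may assume $\bar k_{\rm win}\le\kappa_{\rm win}$, because $K_\eta\le\lceil(1-\eta)n\rceil$ always holds.

*Nested partitions.* Give token $j$ the *depth* $\lfloor(\ell_{(1)}-\ell_j)/t\rfloor$. The tokens of depth less than $d$ cut $[0,N]$ into intervals. Let $I_d$ be the interval containing a uniform point of $[0,N]$. Let $\Pi_d$ be the partition of $I_d$ by the tokens of depth $d$, rescaled to $[0,1]$. Write

$$
H_d=H(\Pi_d),\qquad X_d=\log(|I_d|/|I_{d+1}|).
$$

Then $\mathbb E[X_d\mid I_d]=H_d$, and so $\sum_d\mathbb EH_d=\log N$.

A token of depth $d$ is bright in every window that contains it and no token of smaller depth. By (2), $T\ge\sum_d\mathbb E\Phi(\Pi_d)$. For any $D$, Jensen's inequality now gives

$$
T-\log N\ \ge\ \sum_{d<D}\mathbb E\,\Xi(H_d)\ \ge\ D\,\mathbb E\,\Xi\Big(\frac1D\sum_{d<D}H_d\Big). \tag{3}
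$$

*A large budget forces short intervals.* Take $D=\lceil(\log n+\log\log n)/t\rceil$, and let $\theta n$ be the number of tokens of depth less than $D$. The other tokens have total mass at most $ne^{-Dt}\le1/\log n$. Hence

$$
K_\eta\le(1-\eta+o(1))\theta n+1. \tag{4}
$$

These $\theta n$ tokens create $\theta n+1$ intervals, each of length at least one. At most $N/\log n$ of them are longer than $\log n$. Thus $|I_D|\le\log n$ with probability at least $\theta-o(1)$.

*Concentration.* We have $\log(1/g)\le\log_+(h/g)+\log(1/h)$ and $\log_+^2y\le y$. By (1),

$$
\mathbb E[X_d^2\mid I_d]=\int\log^2g\le2\int\frac hg+2\int\log^2h\le2\Phi(\Pi_d)+C .
$$

The martingale $\sum_{d<D}(X_d-H_d)$ therefore has variance at most $2T+CD=O(\log n)$. Since $\sum_{d<D}X_d=\log(N/|I_D|)$, Chebyshev's inequality shows that $D^{-1}\sum_{d<D}H_d\ge t-o(1)$ with probability at least $\theta-o(1)$.

By (3) and the identity $\Xi(t)=t(\kappa_{\rm win}-1)$,

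$$
T\ge\big(1+\theta(\kappa_{\rm win}-1)-o(1)\big)\log n .
$$

Combining this with (4) proves the inequality. ∎

### B.3 Extremal rows

We first build a finite pattern and then repeat it at every scale.

**Lemma B.1.** For each $\delta>0$ there are integers $B,D$ with $e^{Dt}<B$, and depths $d_1,\dots,d_{B-1}\in\{0,\dots,D-1\}$, with the following property. Give positions $0$ and $B$ depth $-1$. Let $a_i,b_i$ be the distances from $i$ to the nearest positions of smaller depth on its left and right. Then

$$
\tau:=\frac1B\sum_{i=1}^{B-1}(a_i+b_i)\,h\Big(\frac{a_i}{a_i+b_i}\Big)\le(\kappa_{\rm win}+\delta)\log B .
$$

*Proof.* By continuity of $\Psi$, choose a finitely valued random partition with $s:=\mathbb EH>t$ and $\mathbb E\Phi\le(\kappa_{\rm win}+\delta/2)s$. Fix an integer $Q\ge2$ with $t(1+s/\log Q)<s$. For large $R$, put $B=\lceil e^{sR}\rceil$. List $R$ of the possible partitions, with frequencies tending to their probabilities.

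Cut $[0,B]$ in generations, and let the depth of a point be the generation in which it is cut. In generation $d<R$, apply the $d$th partition to every interval of length at least $R$, rounding the cuts to integers. Leave shorter intervals alone. In later generations, cut each interval of length $L$ into $\min\{Q,L\}$ nearly equal integer pieces. All points are cut within $D=R+\lceil\log_QB\rceil$ generations, and $Dt<\log B$ for large $R$.

Define $I_d,\Pi_d,X_d$ as in B.2, so that $\tau=\sum_d\mathbb E\Phi(\Pi_d)$. In the first $R$ generations, rounding changes $\Phi$ and $H$ by $o(1)$, and the $X_d$ are bounded. These generations contribute at most $R\,\mathbb E\Phi+o(R)$ to $\tau$.

If $|I_R|\ge R$, then no generation was skipped and $\sum_{d<R}H_d=\log B+o(R)$. The martingale $\sum_{d<R}(X_d-H_d)$ has variance $O(R)$, so $\mathbb E\log|I_R|=o(R)$. The later generations contribute at most $Q\,\mathbb E\lceil\log_Q|I_R|\rceil=o(R)$. ∎

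For $j=B^vu$ with $B\nmid u$, call $v$ the valuation of $j$ and $i=u\bmod B$ its digit. Define

$$
\ell^\circ_j=(vD+D-1-d_i)\,t. \tag{5}
$$

All these logits are multiples of $t$, so the bright tokens are exactly the tied maxima. The nearest higher tokens to $j$ lie at distances $B^va_i$ and $B^vb_i$, where position $0$ counts as higher. Every window has count less than $B$.

*Proof of sharpness in Theorem 3.3.* Let $n'=\lfloor\theta n\rfloor$ and fix a large $v_0$. Set $\ell_j=\max\{\ell^\circ_j,v_0Dt\}$ for $j\le n'$. Give the remaining positions the logits $-t,-2t,\dots$. Because $e^{Dt}<B$, we can choose $v_0$ so that

$$
\sum_{j\le n'}\big(e^{\ell_j-v_0Dt}-1\big)\le n'\sum_{v\ge v_0}B^{-v}e^{(v-v_0+1)Dt}\le\delta n'.
$$

The first $n'$ weights are thus nearly flat, and $K_\eta=(1-\eta+O(\delta))n'+O(1)$.

We bound $\sum_W\omega_{|W|}k(W)$ in three parts.

- Within $[n']$, raising the low logits affects only windows shorter than $B^{v_0+1}$, which contribute $O(n)$. At most $n'/B^{v+1}+1$ positions have a given valuation $v$ and digit. By (2), the total is at most $\tau n'\log_Bn+O(n)$.
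- Windows in the remaining positions have count one and contribute $(1-\theta)n\log n+O(n)$.
- Windows meeting both parts have bounded counts and, by (2), total weight $O(n)$.

Hence $\bar k_{\rm win}\le\theta(\kappa_{\rm win}+\delta)+1-\theta+o(1)$. Let $\delta\to0$ slowly with $n$. The matching lower bound is B.2. ∎

## C Proofs for Random Sub-contexts

*Proof of Theorem 3.4.* **(i)** Reveal the tokens in uniformly random order. The $m$th token is bright among the first $m$ with probability $k_m/m$. Let $\nu_j$ be the number of tokens with logit at least $\ell_j+t$. Token $j$ is bright on arrival exactly when it precedes all of them, which has probability $1/(1+\nu_j)$. It arrives by time $n/q$ with probability at most $1/q$. Therefore

$$
\sum_{m\le n}\frac{k_m}m=\sum_j\frac1{1+\nu_j},\qquad \sum_{m>n/q}\frac{k_m}m\ge\sum_{j\text{ in the top }q}\frac1{1+\nu_j}-1. \tag{6}
$$

Let $q_d$ count the top $q$ tokens of depth less than $d$, and put $D=\lfloor G(q)/t\rfloor+1$. Then $q_0=0$ and $q_D=q$. A top-$q$ token of depth $d$ has $\nu_j\le q_d$. By the AM–GM inequality, the last sum in (6) is at least

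$$
\sum_{d<D}\Big(\frac{1+q_{d+1}}{1+q_d}-1\Big)\ge D(q^{1/D}-1)=\Lambda\Big(\frac{\log q}D\Big)\log q .
$$

Since $\Lambda$ is increasing and $Dt\le G(q)+t$, this proves (i).

**(ii)** Call a rank $q$ *bad* if $G(q)<\gamma\log q-t$. By (i), a bad rank satisfies $\Lambda(t/\gamma)\log q-1\le\kappa(\log q+1)$. Hence $\gamma\log q\le b$, and the envelope holds at bad ranks too.

As in the gap-envelope theorem of Yang and Li, the mass beyond rank $k$ is then at most $e^b\sum_{j>k}j^{-\gamma}\le e^bk^{1-\gamma}/(\gamma-1)$. This bounds $K_\eta$.

**(iii)** Fix any $\gamma>1$. If no rank $q\ge K_\eta$ is bad, the same tail sum bounds $K_\eta$ by a constant, and the claim follows from $\bar k_{\rm sub}\ge1$. Otherwise apply (i) at such a rank and use $k_m\ge1$ for $m\le n/q$. This gives

$$
\sum_{m\le n}\frac{k_m}m\ge\log n+\big(\Lambda(t/\gamma)-1\big)\log K_\eta-1 .
$$

Let $n\to\infty$ and then $\gamma\downarrow1$.

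For sharpness, take $\beta>e^t$, $D=\lfloor\theta\log_\beta n\rfloor$ and $q_d=\lfloor\beta^d\rfloor-1$. For each $d<D$, give $q_{d+1}-q_d$ tokens the logit $-dt$. Give the other tokens the logits $-Dt,-(D+1)t,\dots$, one each. The identity in (6) yields

$$
\sum_{m\le n}\frac{k_m}m=(\beta-1)D+(1-\theta)\log n+O(1).
$$

The mass at depth $d<D$ grows like $(\beta\epsilon)^d$. For a large constant $L$, the depths below $D-L$ hold less than $(1-\eta)/2$ of the mass, and every other token has weight $O(\beta^{-D})$. So $K_\eta=\Theta(\beta^D)=\Theta(n^\theta)$. Let $\beta\downarrow e^t$ slowly with $n$. ∎

## D Proofs for Stationary Logits

Write $p_r=\mathbb P(\ell_1\ge rt)$ for integers $r$. If some $p_r$ vanishes, then all tokens in the highest level of positive probability are bright, and $\kappa_m\ge cm$. This is excluded by the hypotheses of Theorem 3.6 and makes Proposition 3.8 trivial. We therefore assume $p_r>0$ for all $r$.

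### D.1 Ergodic logits

*Proof of Fact 3.5.* We apply the ergodic theorem throughout. If $\mathbb Ee^{\ell_1}=\infty$, the tokens with logit at most $x$ have vanishing total mass. Thus $\limsup K_\eta/n\le\mathbb P(\ell_1>x)$ for every $x$.

Now suppose the mean is finite. For large $x$, the tokens above $x$ eventually hold less than $(1-\eta)/2$ of the mass. Every other token has weight $O(1/n)$, so the budget is linear.

Given $\delta>0$, choose $x$ with $\mathbb P(\ell_1<-x)<\delta$. Eventually, any set of at most $(1-2\delta)n$ tokens omits at least $\delta n$ tokens of weight at least $c/n$. So $K_\eta>(1-2\delta)n$ whenever $\eta<c\delta$. ∎

*Proof of Theorem 3.6(i).* Suppose the sequence is dense. Theorem 3.3 and Fact 3.5, with $\eta\to0$, give $\liminf\bar k_{\rm win}\ge\kappa_{\rm win}$ almost surely. Stationarity gives

$$
\mathbb E\bar k_{\rm win}\le\frac{1+o(1)}{\log n}\sum_{m\le n}\frac{\kappa_m}m\le\kappa^++o(1).
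$$

Fatou's lemma yields $\kappa^+\ge\kappa_{\rm win}$. With Fact 3.5, this proves the first assertion.

For sharpness, extend (5) to the $B$-adic integers and set $\ell_j=\ell^\circ_{z+j}$, with $z$ uniformly distributed. Translation by one is ergodic on this group. The sequence is dense because $e^{Dt}<B$.

Suppose a token's nearest higher neighbours lie at distances $a$ and $b$. The number of length-$m$ windows in which it is bright is

$$
w_m(a,b)=\big(\min\{a,b,m,a+b-m\}\big)_+ .
$$

Valuation $v$ and digit $i$ occur with probability $B^{-v-1}$. Hence

$$
\kappa_m=\sum_{v\ge0}f(m/B^v),\qquad f(y)=\frac1B\sum_iw_y(a_i,b_i).
$$

The function $f$ is continuous, satisfies $f(y)\le y$, and vanishes for $y\ge B$. The sum may therefore be extended to all $v\in\mathbb Z$, and it is a continuous periodic function of $\log m$. Direct integration shows that $\int_0^\infty w_y(a,b)\,dy/y$ equals (2). The mean over one period is thus $\tau/\log B\le\kappa_{\rm win}+\delta$. ∎

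### D.2 Mixing logits

*Proof of Theorem 3.6(ii).*

**Step 1: hitting lengths.** Consider $Q$ consecutive blocks and levels $r_1,\dots,r_Q\ge r$. Let $E_i$ be the event that block $i$ stays below $r_it$. Deleting the last $g$ positions of each block shows that

$$
\Big|\mathbb P\Big(\bigcap_iE_i\Big)-\prod_i\mathbb P(E_i)\Big|\le Q\big(\alpha(g)+2gp_r\big). \tag{7}
$$

For fixed $Q$, the best such bound tends to zero as $r\to\infty$, uniformly in the block lengths.

Let $P_r(m)=\mathbb P(\max_{j\le m}\ell_j<rt)$, and let $m_r$ be the least $m$ with $P_r(m)\le1/e$. This length is finite by ergodicity and nondecreasing in $r$. A union bound gives $m_rp_r\ge1/2$.

Since $P_r$ falls by at most $p_r$ per step, $P_r(m_r)\to1/e$. By (7), $P_r(\lfloor ym_r\rfloor)\to e^{-y}$ for each positive rational $y$. Monotonicity then gives

$$
\sup_m\big|P_r(m)-e^{-m/m_r}\big|\to0. \tag{8}
$$

**Step 2: the contribution of one level.** Put $s_r=\log(m_{r+1}/m_r)$ and

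$$
e_r(m)=\mathbb E\Big[(k([m])-1)\,\mathbf 1\{rt\le\max_{j\le m}\ell_j<(r+1)t\}\Big].
$$

Split $[m]$ into $Q$ nearly equal blocks. If no token reaches $(r+1)t$, then every block that reaches $rt$ contains a bright token. Write $u=m/m_{r+1}$ and $v=m/m_r$. By (7) and (8), uniformly in $m$,

$$
e_r(m)\ge\phi_Q(u,v)-o(1),\qquad \phi_Q(u,v)=e^{-u}\Big[Q\big(1-e^{-(v-u)/Q}\big)-\big(1-e^{-(v-u)}\big)\Big].
$$

For fixed $Q$, this function is bounded and uniformly Lipschitz in $\log m$. Hence

$$
\sum_{m_r/Q<m\le Qm_{r+1}}\frac{e_r(m)}m\ge F_Q(s_r)-o(1+s_r),\qquad F_Q(s)=\int_{e^{-s}/Q}^Q\phi_Q(u,ue^s)\frac{du}u. \tag{9}
$$

The integrand is nonnegative and increases with $Q$. By Frullani's integral, $F_Q(s)\uparrow e^s-1-s$. The tangent to this convex limit at $s=t$ is

$$
L(s)=(e^t-1)s-t(e^t-\kappa_{\rm sub}).
$$

Fix $\delta>0$. We claim that $F_Q\ge L-\delta$ on all of $[0,\infty)$ once $Q$ is large. For a fixed $Q_0>e^t$, we have $F_{Q_0}(s)/s\to Q_0-1$ as $s\to\infty$. This handles all large $s$, for every $Q\ge Q_0$. Dini's theorem handles the remaining compact range. Fix such a $Q$.

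**Step 3: growth of the hitting lengths.** Choose $\kappa\in(\kappa^+,\kappa_{\rm sub})$. For all large $a$ and all $b\ge a$,

$$
\sum_{a<m\le b}\frac{\kappa_m-1}m\le(\kappa-1)\log\frac ba+C .
$$

We also have $\kappa_m-1=\sum_re_r(m)$, with nonnegative terms. Sum (9) over the levels $r,\dots,r+d-1$ and put $S=\log(m_{r+d}/m_r)$. For all $r$ beyond some $r_0$,

$$
(e^t-\kappa-\delta)S\le d\big[t(e^t-\kappa_{\rm sub})+2\delta\big]+C .
$$

Since $\kappa<\kappa_{\rm sub}<e^t$, a small enough $\delta$ gives some $\gamma>1$ with

$$
m_{r+d}\le Ce^{dt/\gamma}m_r\qquad(r\ge r_0,\ d\ge0). \tag{10}
$$

Thus $p_r\ge1/(2m_r)\ge ce^{-rt/\gamma}$. The sequence is not dense, and $K_\eta=o(n)$.

**Step 4: the budget.** Let $i$ be a large level with $m_i\le n$, so that $\alpha(\Delta_n)\le p_i^2$. Take $\lceil1/p_i\rceil$ tokens spaced $\Delta_n$ apart, and let $X$ count those that reach $it$. Then $\mathbb EX\ge1$ and $\mathbb EX^2\le\mathbb EX+2(\mathbb EX)^2$. The second-moment inequality gives $\mathbb P(X>0)\ge1/3$. By (8),

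$$
p_i\le C\Delta_n/m_i .
$$

Fix $A\ge1$, and let $r$ be the largest level with $m_r\le n/A$. By (8), the row reaches $rt$ with probability at least $1-e^{-A}-o(1)$. Since $n<Am_{r+1}$, (10) gives

$$
np_{r-d}\le CA\Delta_ne^{dt/\gamma}\qquad(d\ge0).
$$

This includes the levels below $r_0$, because there $p_{r-d}\le1\le Cp_{r_0}$. It follows that

$$
\mathbb E\sum_{j\le n}e^{\ell_j-rt}\,\mathbf 1\{\ell_j<(r-D)t\}\le CA\Delta_ne^{-Dt(1-1/\gamma)} .
$$

Choose the least $D\ge0$ that makes the right side at most $\eta/A$. With probability at least $1-e^{-A}-1/A-o(1)$, the tokens reaching $(r-D)t$ hold mass at least $1-\eta$. Their expected number is $O(\Delta_n^{\gamma/(\gamma-1)})$. Since $A$ is arbitrary, $K_\eta=O_{\mathbb P}(\Delta_n^{\gamma/(\gamma-1)})$.

**Step 5: sharpness.** Take independent logits on $\{0,t,2t,\dots\}$ with $p_r=\epsilon^r/(r+1)^2$. They are dense, and $\kappa_m=\sum_{r\ge0}m(p_r-p_{r+1})(1-p_{r+1})^{m-1}$. Therefore

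$$
\sum_{a<m\le b}\frac{\kappa_m}m=\sum_{r\ge0}\Big(\frac{p_r}{p_{r+1}}-1\Big)\big[(1-p_{r+1})^a-(1-p_{r+1})^b\big].
$$

The ratios $p_r/p_{r+1}$ tend to $e^t$. The brackets differ from the indicators of $\{1/b\le p_{r+1}\le1/a\}$ by $O(1)$ in total. As $a\to\infty$ and $b/a\to\infty$, there are $(1+o(1))\log(b/a)/t$ such levels. Hence $\kappa^+=(e^t-1)/t$. ∎

### D.3 Independent logits with a stable count

We use Karamata's Tauberian theorem (Feller, 1971, §XIII.5): if $Z\ge0$ and $\mathbb Ee^{-sZ}\sim\kappa/s$ as $s\to\infty$, with $0<\kappa<\infty$, then $\mathbb P(Z\le y)\sim\kappa y$ as $y\downarrow0$.

*Proof of Theorem 3.6(iii).* Let $Y=\mathbb P(\ell_2\ge\ell_1+t\mid\ell_1)$. Then $\kappa_m=m\,\mathbb E(1-Y)^{m-1}$. Apply Karamata's theorem to $Z=-\log(1-Y)$, passing from integer to real $s$ by monotonicity. Both $\mathbb P(Y\le y)$ and $\mathbb P(Y<y)$ are then asymptotic to $\kappa y$. Since

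$$
\{Y<p_{r+1}\}\subseteq\{\ell_1\ge rt\}\subseteq\{Y\le p_{r+1}\},
$$

we obtain $p_r/p_{r+1}\to\kappa$.

If $\kappa>e^t$, then $\sum_{r\ge0}e^{rt}p_r<\infty$, so the sequence is dense and Fact 3.5 applies. If $\kappa<e^t$, then $m_r\sim1/p_r$ satisfies (10) for some $\gamma>1$. Step 4 of D.2, with $\Delta_n=1$, gives $K_\eta=O_{\mathbb P}(1)$. ∎

### D.4 The sub-Gaussian floor

*Proof of Proposition 3.8.* For large $r$, let $a_r$ be the least length at which the row reaches $rt$ with probability at least $1/r$. A union bound gives

$$
u_r:=\log a_r\ge\frac{r^2t^2}{2\sigma^2}-\log r. \tag{11}
$$

Take $m=a_{r+1}-1$. A row of this length reaches $(r+1)t$ with probability less than $1/(r+1)$. It contains $\lfloor m/a_r\rfloor$ disjoint blocks of length $a_r$, and each holds a bright token with probability at least $1/r-1/(r+1)$. Thus

$$
a_{r+1}\le a_r\big(1+r(r+1)\kappa_m\big).
$$

Suppose $\log\kappa_m\le\lambda\sqrt{2\log m}$ for all large $m$. By (11), $\log r=o(\sqrt{u_{r+1}})$, so

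$$
u_{r+1}-u_r\le(\lambda+o(1))\sqrt{2u_{r+1}} .
$$

Hence $\sqrt{u_{r+1}}-\sqrt{u_r}\le(\lambda+o(1))/\sqrt2$. Summing over $r$ and comparing with (11) gives $\lambda\ge t/\sigma$. ∎
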